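\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{prob}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\lsr{\texttt{LSR}\xspace}
\def\csr{\texttt{CSR}\xspace}
\def\cpm{\texttt{CPM}\xspace}
\def\opt{\mathrm{OPT}}
\def\eps{\varepsilon}

\begin{document}
\title{Separable Covers and Approximately Optimal Stack Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Containers in a port and goods on a deep shelf are kept in stacks, and the effort of reorganizing them is measured in pop-push operations. Minimizing the number of these operations is NP-hard. Existing polynomial-time algorithms bound it in terms of the size of the storage, which says little about an instance that happens to have a short solution.

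In this work, we compete with the optimum of the given instance, using a tool that we call separable covers. We show that the items of a stack that a solution moves only a few times always split into few separable permutations of small depth. A comparable splitting can be computed without knowing the solution, and it can be turned back into a solution.

Consider $n+1\ge3$ stacks of capacity $d$ that hold at most $nd$ items. For any fixed $\eps>0$, we solve \emph{every} labeled instance within a factor $O(1+\log\log(2d)/\log n)$ of its optimum, in deterministic time $O((nd)^{1+\eps})$. The factor is constant whenever $d\le 2^{n^c}$ for a fixed $c$, and it is $O(\log\log d)$ even with three stacks. Under the same assumptions, we obtain the same factor in polynomial time for container pre-marshalling, where the goal arrangement is not prescribed. Whether a constant factor is possible for all $n$ and $d$ remains open.
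\end{abstract}

\section{Introduction}
Stacks save floor space at the price of access. A crane in a container yard, or a robot arm facing a shelf, can reach only the outermost item of each stack, so one misplaced item may cause many others to be handled. The \emph{labeled stack rearrangement} problem (\lsr) of Han, Stiffler, Bekris and Yu \cite{han} isolates this difficulty. At most $nd$ distinct items occupy $n+1$ stacks of capacity $d$, and they must be brought to a goal arrangement with the fewest pop-pushes.

Han et al.\ solve \lsr with $O(nd(\log n+\log d))$ pop-pushes. Szegedy and Yu \cite{sy} use Rubik Tables to reduce this to $O(nd)$ when $d$ is polynomial in $n$, and they ask whether $O(nd)$ always suffices for the colored version (\csr). These results are measured against counting bounds for an average instance. An operator, however, has one particular instance to solve, and it may be much easier than average. Geft \cite{geft} recently proved that solving \lsr exactly is NP-hard, already for $d=3$. It is thus natural to ask how closely the optimum can be approached on every instance. With three stacks, the bounds above certify only a ratio of $O(\log d)$, even when all items have to move.

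What is missing is a lower bound that depends on the instance. Counting arguments do not apply to an individual permutation, and the number of items that must move can underestimate the optimum by a factor of order $\log_n d$. We supply such a bound through \emph{separable covers}. In any solution, the items of one stack that are moved at most $h$ times can be covered by $(n\log 2d)^{O(h)}$ separable permutations of depth $h+1$. Conversely, a union of $n^{O(h)}$ such permutations can be sorted with $O(h)$ pop-pushes per item. The two statements differ by the factor
\[
\rho=1+\frac{\log\log(2d)}{\log n},
\]
and this becomes our approximation ratio.

Sorting with stacks goes back to Knuth \cite{knuth} and Tarjan \cite{tarjan}. Felsner and Pergel \cite{fp} study the worst-case number of moves in networks of stacks. K\"onig and L\"ubbecke \cite{kl} prove strong inapproximability for complete networks when the unavoidable input and output moves are not counted; in \lsr, every move counts. Separable permutations are also classical \cite{bbl}. Bonnet, Bourneuf, Geniet and Thomass\'e \cite{bbgt} factor pattern-avoiding permutations into separable ones, and along the way they convert unions into products. Our lower bound converts products into unions. The way we compute a cover follows two earlier ideas: repeated extraction of monotone subsequences in adaptive sorting \cite{lp}, and dynamic programming for longest subsequences from a pattern class \cite{albert}. To cope with the capacities, we use the idea from \cite{sy} of spreading a few stacks over the tops of the others.

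In port logistics, the usual form of the task is \emph{container pre-marshalling} (\cpm) \cite{leehsu}. Any final arrangement is acceptable provided no container lies above one that leaves earlier. This problem is NP-hard \cite{bz} and has mostly been attacked with integer programming and tree search \cite{leehsu,bz,bf}. We know of no earlier approximation guarantee for it of the kind given here.

Our main contributions, all for $n\ge2$ and at most $nd$ items, are:
\begin{itemize}
\item Every instance of \lsr can be solved with $O(\rho\cdot\opt)$ pop-pushes, in time $O((nd)^{1+\eps})$ for any fixed $\eps>0$ (Theorem~\ref{t:lsr}). The ratio is constant for $d\le2^{n^c}$ with $c$ fixed.
\item Every instance of \cpm can be solved with $O(\rho\cdot\opt)$ pop-pushes in polynomial time (Theorem~\ref{t:cpm}).
\item As a by-product, \csr has a constant-factor approximation for all $n$ and $d$ (Corollary~\ref{c:csr}).
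\end{itemize}
We have not tried to optimize the constants.

Sec.~\ref{sec:prelim} defines the problems and separable sets. Sec.~\ref{sec:cover} shows that small covers exist and how to find them. Sec.~\ref{sec:stack} applies them to stack rearrangement, and Sec.~\ref{sec:cpm} to pre-marshalling. Sec.~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Stack Rearrangement and Pre-Marshalling}
Throughout, there are $n+1\ge3$ stacks of capacity $d$ and at most $nd$ items. A \emph{pop-push} takes the top item of one stack to the top of a different stack that is not full. A \emph{plan} is a sequence of pop-pushes; it can always be run backwards. We write $\opt$ for the length of a shortest plan solving the instance at hand. Logarithms are binary unless a base is shown. We fix $\eps\in(0,1]$, put $\delta=\eps/6$, and let implied constants depend on $\eps$.

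\begin{prob}[Labeled stack rearrangement, \lsr]
Given arrangements $X$ and $Y$ of the same distinct items, find a shortest plan from $X$ to $Y$.
\end{prob}

In the colored version \csr, stacks $1,\dots,n$ start full, there are $d$ items of each of $n$ types, and stack $i$ must end with the items of type $i$.

\begin{prob}[Container pre-marshalling, \cpm]
Each item has a priority in $\{1,\dots,P\}$, where $P\le nd$ and ties are allowed. A stack is \emph{ordered} if its priorities are non-decreasing from top to bottom. Given an arrangement, find a shortest plan that makes all stacks ordered.
\end{prob}

In \lsr, consider for each stack the longest bottom segment on which $X$ and $Y$ agree. The items outside these segments are \emph{active}, and $M$ denotes their number. If an item never moves, then nothing below it moves. Hence every active item must move, and $\opt\ge M$.

\subsection{Separable Sets}
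Let $<$ and $\prec$ be two linear orders on a set of items. For subsets, $Z<Z'$ means that $x<x'$ for all $x\in Z$ and $x'\in Z'$.

\begin{definition}[Separable set]\label{d:sep}
A set is \emph{$0$-separable} if it has at most one item. For $h\ge1$, a set is \emph{$h$-separable} for $(<,\prec)$ if it can be partitioned into $(h-1)$-separable sets $Z_1<\dots<Z_t$, with $t\ge1$, such that $Z_1\prec\dots\prec Z_t$ or $Z_t\prec\dots\prec Z_1$.
\end{definition}

The $1$-separable sets are the monotone ones. Being $h$-separable is preserved by taking subsets, by increasing $h$, and by reversing either order. Unfolding the definition for a nonempty set $Z$ gives a \emph{tree} with root $Z$ at level $0$ and single items at level $h$. Every node is an interval of $Z$ in both orders.

\section{Algorithms for Separable Covers}\label{sec:cover}
In this section, $A$ consists of the top $m\ge1$ items of one stack, and each item has a \emph{key}. Let $<$ be their order from top to bottom. Let $\prec$ be their order by key, with ties broken by $<$. Put $L=\lceil\log m\rceil+1$.

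A plan \emph{settles} $A$ if it moves every item of $A$ and, at its end, the items of $A$ within each stack have non-decreasing keys from top to bottom. Let $c(x)$ be the number of times the plan moves $x$. Let $T(A)$ be the minimum of $\sum_{x\in A}c(x)$ over all plans that settle $A$, so that $T(A)\ge m$.

\begin{theorem}[Existence of separable covers]\label{t:cover}
Let $K=n(2L)^2$. For every plan that settles $A$ and every integer $h\ge1$, the set $\{x\in A:c(x)\le h\}$ is a union of at most $K^h$ sets that are $(h+1)$-separable for $(<,\prec)$.
\end{theorem}

The proof needs two lemmas. A \emph{block reversal} cuts a linear order into intervals, called blocks, and reverses each block in its place.

\begin{lemma}[One visit to a stack]\label{l:visit}
Suppose that each item of a set $Z$, with $|Z|\le m$, has a designated visit to one common stack. Then $Z$ splits into at most $L$ sets, on each of which the order of the pops arises from the order of the pushes by a block reversal.
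\end{lemma}
\begin{proof}
Any two visits are nested or disjoint as time intervals. Let $s(x)$ be the number of designated visits contained in that of $x$, including its own. Color $x$ by $\lfloor\log s(x)\rfloor$. If the visit of $x$ contains disjoint visits of $y$ and $z$, then $s(x)>s(y)+s(z)$, so these three items cannot share a color. Within one color, each maximal visit and the visits inside it therefore form a nested chain. Different chains are disjoint in time, and each chain is popped in the reverse of its push order. The chains are the required blocks.
\end{proof}

\begin{lemma}[Reordering blocks]\label{l:compose}
Let $Z$ be $h$-separable for two orders $(<_1,<_2)$, where $h\ge1$, and cut $Z$ into blocks that are intervals of $<_2$. Obtain $<_3$ from $<_2$ either (a) by reversing every block, or (b) by reordering every block according to $<_1$. Then $Z$ splits into at most $2h$ sets that are $(h+1)$-separable for $(<_1,<_3)$.
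\end{lemma}
\begin{proof}
Take the tree of $Z$. For an item $x$ in a block $B$, let $v(x)$ be the highest non-root node that contains $x$ and is contained in $B$, and let $p(x)$ be its parent. The node $p(x)$ is either the root or a $<_2$-interval that meets $B$ without being contained in it. In both cases it contains the $<_2$-first or the $<_2$-last item of $B$. Color $x$ by the level $\ell\in\{1,\dots,h\}$ of $v(x)$ and by whether $p(x)$ contains the first item of $B$.

Fix a color class $C$, with level $\ell$. All items of a nonempty set $B\cap C$ have the same node $p(x)=p$, because only one node of level $\ell-1$ contains a given end of $B$. Moreover, $B\cap C$ is the union of the children of $p$ contained in $B$, and these children are consecutive. So the sets $B\cap C$ inside $p$ are intervals of $p\cap C$ in both $<_1$ and $<_2$, and they form a monotone sequence.

On $C$, passing from $<_2$ to $<_3$ changes the order only inside the sets $B\cap C$. Each such set is $(h-\ell+1)$-separable for $(<_1,<_3)$: in case (a) it is a subset of $p$ with one order reversed, and in case (b) it is monotone. Consequently $p\cap C$ is $(h-\ell+2)$-separable for every node $p$ of level $\ell-1$. The $\ell-1$ levels above are unaffected, so $C$ is $(h+1)$-separable.
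\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
If $h>L$, then $K^h\ge m$ and singletons suffice. Assume $h\le L$, and fix $c$ with $1\le c\le h$. Classify the items moved exactly $c$ times by the sequence of stacks they visit. There are at most $n^c$ classes.

In one class, let $<_j$ be the order in which the items make their $j$th moves. Then $<_1$ equals $<$, and the class is $1$-separable for $(<_1,<_1)$. For $j<c$, all its items visit the same stack between their $j$th and $(j+1)$st moves. By Lemmas~\ref{l:visit} and~\ref{l:compose}(a), a subset that is $j$-separable for $(<_1,<_j)$ splits into at most $2jL$ sets that are $(j+1)$-separable for $(<_1,<_{j+1})$.

After $c-1$ such steps, the sets are $c$-separable for $(<_1,<_c)$. The reverse of $<_c$ is the final order of the class from top to bottom. It is non-decreasing in the key, so equal keys form blocks. Lemma~\ref{l:compose}(b) splits each set into at most $2c$ sets that are $(c+1)$-separable for $(<,\prec)$. The total number of sets is at most $\sum_{c=1}^h(2nL^2)^c\le K^h$.
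\end{proof}

We do not know the plan, but we can find a cover of comparable quality.

\begin{theorem}[Computing separable covers]\label{t:greedy}
Let $Q=n(2L)^7$. In time $O(m^{1+\delta}L^6)$, one can partition $A$ into groups $A_1,A_2,A_4,\dots,A_H$, and each $A_h$ into at most $Q^{h/\delta}$ sets that are $(h+1)$-separable, so that
\[
\sum_h h\,|A_h|\le 9\,T(A).
\]
\end{theorem}

\begin{lemma}[Finding a large separable set]\label{l:dp}
Given a nonempty $U\subseteq A$ and $h\ge1$, one can find in time $O(hmL^5)$ an $h$-separable subset of $U$ whose size is at least $(2L)^{-2h}$ times the maximum.
\end{lemma}
\begin{proof}
Represent each item by its pair of ranks in $<$ and $\prec$, a point of $\{1,\dots,2^{L-1}\}^2$. A \emph{box} is a product of two dyadic intervals. We consider only boxes that meet $U$. A \emph{chain} is a sequence of boxes going strictly from left to right, in which either every box is entirely above its predecessor or every box is entirely below it.

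For a box $R$, let $S_0(R)$ be one point of $U\cap R$. Let $S_j(R)$ be a largest union $S_{j-1}(R_1)\cup\dots\cup S_{j-1}(R_t)$ over chains of boxes contained in $R$. This set is $j$-separable. We claim that $|S_j(R)|\ge(2L)^{-2j}|Z|$ for every $j$-separable $Z\subseteq U\cap R$.

The claim is clear for $j=0$. For $j\ge1$, take the nonempty parts $Z_i$ from Definition~\ref{d:sep}. An integer interval is a disjoint union of at most $2L$ dyadic intervals. Hence the bounding rectangle of $Z_i$ contains a box $R_i$ with $|Z_i\cap R_i|\ge|Z_i|/(2L)^2$. These boxes form a chain in $R$, and induction applied to the sets $Z_i\cap R_i$ proves the claim. We return $S_h$ of the whole square.

At most $mL^2$ boxes meet $U$, and each lies in at most $L^2$ boxes. A heaviest chain among $t$ weighted boxes is found in time $O(t\log 2t)$ by a left-to-right sweep that maintains prefix maxima. Thus each value of $j$ takes time $O(mL^5)$.
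\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:greedy}]
Let $H\ge1$ be the least power of two with $Q^H>m^\delta$. Then $H\le2L$. Start with $U=A$, and run one phase for each power of two $h<H$, in increasing order. Phase $h$ repeats the following $Q^h$ times, or until $U$ is empty: find an $(h+1)$-separable subset of $U$ by Lemma~\ref{l:dp} and transfer it to $A_h$. The items left at the end form $A_H$, which we split into at most $m<Q^{H/\delta}$ singletons. There are $O(m^\delta)$ calls to Lemma~\ref{l:dp}, which gives the running time.

Fix a plan attaining $T(A)$. Suppose that $u>0$ items with $c(x)\le h$ are still in $U$ after phase $h$. By Theorem~\ref{t:cover}, at least $u/K^h$ of them form an $(h+1)$-separable set, and this set was available throughout the phase. Counting the removed items gives
\[
m\ \ge\ Q^h\,\frac{u}{K^h(2L)^{2h+2}}\ =\ u\,(2L)^{3h-2}\ \ge\ uL .
\]
Therefore $|A_{2h}|\le|\{x:c(x)>h\}|+m/L$. The powers of two below $c(x)$ sum to less than $2c(x)$, so
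\[
\sum_h h|A_h|\le m+4\sum_{x\in A}c(x)+2H\,\frac mL\le 5m+4T(A)\le 9T(A).\qedhere
\]
\end{proof}

\section{Application to Stack Rearrangement}\label{sec:stack}
This section establishes our main result.

\begin{theorem}[Approximation algorithm for \lsr]\label{t:lsr}
Fix $\eps>0$. Given any \lsr instance with $n+1\ge3$ stacks of capacity $d$ and at most $nd$ items, a plan of length
\[
O\Big(1+\frac{\log\log(2d)}{\log n}\Big)\cdot\opt
\]
can be computed in deterministic time $O((nd)^{1+\eps})$.
\end{theorem}

Sec.~\ref{ss:one} sorts the active items of each stack. Sec.~\ref{ss:merge} shows that $O(M)$ more pop-pushes then suffice, and Sec.~\ref{ss:all} combines the two. Sec.~\ref{ss:limit} shows where the method stops.

\subsection{Sorting a Single Stack}\label{ss:one}
We reorder the top $m$ items of a stack $i$ \emph{in place}, meaning that all other items end where they began.

\begin{proposition}[Sorting one stack]\label{p:one}
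In the setting of Sec.~\ref{sec:cover}, $A$ can be put in the order $\prec$ in place with $O(\rho\,T(A))$ pop-pushes, computed in time $O(m^{1+\eps})$.
\end{proposition}

The other $n$ stacks hold at most $nd-m$ items, so together they have at least $m$ free slots. As $m\le d$, at most $m$ pop-pushes among them give one of them $m$ free slots. We call this \emph{opening a buffer}. These moves are undone once the buffer has served its purpose.

\begin{lemma}[Dealing]\label{l:deal}
Let the top $m$ items be divided into $q$ classes. Any reordering that preserves the order within each class can be done in place with $O((1+\log_nq)m)$ pop-pushes.
\end{lemma}
\begin{proof}
First let there be $n$ classes, of sizes $m_1,\dots,m_n\ge0$. Open a buffer and assign class $n$ to it. Assign the other classes to the remaining $n-1$ stacks. For $j<n$, give the stack of class $j$ at least $m_j$ free slots by moving at most $m_j$ of its items to the buffer. The buffer still has $m_n$ free slots. Pop the $m$ items to their assigned stacks. Each class is now reversed, so the items can be pushed back in the desired order, starting with the bottom one. Finally, restore the displaced items. This takes $O(m)$ pop-pushes.

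For $q\le n^t$, a radix sort with $t$ such rounds groups the items stably by class. Grouping the desired order in the same way gives the same sequence, so $t$ inverse rounds finish the task.
\end{proof}

\begin{lemma}[Reversing blocks]\label{l:rev}
Any block reversal of the top $m$ items can be done in place with $O(m)$ pop-pushes.
\end{lemma}
\begin{proof}
Assume $m\ge2$. Cut the items into at most three consecutive parts, each of size at most $m/2$, cutting blocks where necessary. Treat the parts in turn. Bring a part to the top by Lemma~\ref{l:deal}, and open a buffer with $m$ free slots. Make room for the part on a third stack $j$ by moving at most $m/2$ items from $j$ to the buffer. Move the part to $j$. Then move its blocks, one after another, from $j$ to the buffer and from the buffer to $i$, and restore the displaced items.

The blocks return in their original order, and each has been reversed three times. Every part now has the desired internal order, and Lemma~\ref{l:deal} with three classes completes the task.
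\end{proof}

\begin{lemma}[Sorting a cover]\label{l:sort}
If the top $m$ items are partitioned into $q$ sets that are $h$-separable for the current and the desired order, then they can be sorted in place with $O((1+h+\log_nq)m)$ pop-pushes.
\end{lemma}
\begin{proof}
Make each set contiguous by Lemma~\ref{l:deal}. For $j=0,\dots,h-1$, use one block reversal to reverse every node of level $j$, in any of the $q$ trees, whose children currently appear in decreasing order. Throughout, nodes stay contiguous and their children stay in monotone order. Round $j$ does not disturb the levels above $j$. So each set is sorted after $h$ rounds, and Lemma~\ref{l:deal} interleaves the sets as desired.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:one}]
Apply Theorem~\ref{t:greedy} and put $U_h=A_h\cup A_{2h}\cup\dots\cup A_H$. Suppose that $U_h$ is on top, in its original relative order. Bring $A_h$ to the top and sort it by Lemma~\ref{l:sort}. If $h<H$, bring $U_{2h}$ to the top, sort it recursively, and interleave the two sorted sets. Apart from the recursive call, this takes $O(|U_h|+h|A_h|\log_nQ)$ pop-pushes.

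Start with $U_1=A$. Since $\sum_h|U_h|\le\sum_hh|A_h|\le9T(A)$ and $\log_nQ=O(\rho)$, the bound on the length follows. With a list of the non-full stacks at hand, the moves are written down in time $mL^{O(1)}$.
\end{proof}

\subsection{Linear Pop-Push Algorithm for Merging Stacks}\label{ss:merge}
In an \lsr instance $(X,Y)$, call a set of items a \emph{strand} if they share a stack in $X$, share a stack in $Y$, and have equal or opposite orders in the two arrangements.

\begin{proposition}[Instances with few strands]\label{p:merge}
Fix $t$. Given a partition of the items into $O(n^t)$ strands, a plan of length $O(M)$ can be computed in time $O((nd)^{1+\eps})$.
\end{proposition}

We first consider a \emph{full system}: $n$ full stacks and one empty buffer, all of capacity $D$. A \emph{bulk move} is a run of pop-pushes from one stack to another. We use two operations.
\begin{itemize}
\item A \emph{swap} exchanges top segments of equal length of stacks $i$ and $j$. It consists of three bulk moves: from $i$ to the buffer, from $j$ to $i$, and from the buffer to $j$.
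\item A \emph{trade} cuts a stack $i$ into segments and exchanges some of them with equally long top segments of distinct partner stacks. Move all of $i$ to the buffer and treat the segments as they appear there. A segment without a partner returns to $i$. For any other segment, move the partner's top segment to $i$, and then move the segment to the partner. This takes at most $3D$ pop-pushes.
\end{itemize}
Both operations keep each segment contiguous, possibly reversing it.

Let the items have distinct keys. To \emph{merge} a list of sorted stacks is to rearrange their items so that the concatenation of these stacks is sorted, with all other stacks restored.

\begin{lemma}[Merging in a full system]\label{l:full}
Any $r$ sorted stacks of a full system can be merged with $O(rD)$ pop-pushes, computed in time $O((nD)^{1+\eps})$.
\end{lemma}
\begin{proof}
To merge two stacks, bring the items that must change stacks to the top by Lemma~\ref{l:deal}, and swap them. Each stack now consists of two monotone runs and is sorted by Lemma~\ref{l:sort}. Merging stack $i$ with each later stack, for $i=1,\dots,r$ in turn, merges all $r$ stacks with $O(r^2D)$ pop-pushes. This proves the lemma for bounded $n$. We may therefore put $s=\lfloor n^\delta\rfloor$ and assume that $s\ge2$ and $(2s)^3+2s\le n$.

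Next we merge $g\le2s$ stacks with $O(gD)$ pop-pushes, adapting the simulated shuffle of \cite{sy}. Let $b_{ij}$ be the number of items that must go from stack $i$ to stack $j$. These items are consecutive in stack $i$. All rows and columns of $(b_{ij})$ sum to $D$, so by Hall's theorem its positive entries contain a perfect matching. Subtract the smallest matched entry along the matching, and repeat. This writes the matrix as a sum of at most $g^2$ permutation matrices with positive integer weights.

Cut the stacks accordingly: a permutation $\sigma$ of weight $w$ owns, in each stack $i$, a segment of $w$ items bound for $\sigma(i)$. There are at most $g^3$ segments, so each can have its own partner outside the $g$ stacks. Proceed as follows.
\begin{enumerate}
\item Trade all segments to their partners.
\item For each $\sigma$, use fewer than $g$ swaps to permute its $g$ equally long segments among their partners, so that the segment from $i$ takes the place of the segment from $\sigma(i)$.
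\item Run the moves of step 1 backwards.
\end{enumerate}
The weights sum to $D$, so each step takes $O(gD)$ pop-pushes. Step 2 permutes only items of the $g$ stacks, so step 3 restores the partners exactly. Each of the $g$ stacks now has the correct items in at most $g^2\le n$ monotone runs, and Lemma~\ref{l:sort} sorts it with $O(D)$ pop-pushes.

For general $r$, divide the $r$ destination stacks into at most $s$ ranges, each of at most $\lceil r/s\rceil$ consecutive stacks. Call a stack \emph{pure} if all its items are bound for one range. While more than $2s$ stacks are impure, merge $2s$ of them. At most $s-1$ of these then contain a boundary between ranges, so more than half have become pure. Finally, merge the remaining impure stacks. The number of their items in each range is a multiple of $D$, so they all become pure. The total is $O(rD)$ pop-pushes, and every stack is still sorted.

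Recurse within each range. After at most $\lceil\log_sn\rceil=O(1)$ levels, each stack holds the contents of one destination stack. At most $r$ swaps of whole stacks and $r$ reversals finish the merge. There are $O(n)$ matrix decompositions, each taking time $O(s^5)$, and the remaining computation is nearly linear.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:merge}]
Assume $M\ge1$. We transform each of $X$ and $Y$ by $O(M)$ pop-pushes that form $O(n)$ bulk moves. It then suffices to connect the two results, since the moves applied to $Y$ can be run backwards.

First give $X$ the stack heights of $Y$, by moving items from stacks that are too high to stacks that are too low. Only active items move, and each bulk move can be chosen to correct one height. The two arrangements now agree outside $M$ \emph{marked} slots, which form top segments. All further moves are applied to both arrangements.

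Number the stacks so that stack $n+1$ has the most free slots, say $f$. Put $D=M$ if $f\ge M$, and $D=\min(d,2M)$ otherwise. Move items from stack $n+1$ to the others, filling them one at a time, until its marked slots are vacated and it has at least $D$ free slots. This is possible because the other stacks can hold all items, and it takes at most $2M$ pop-pushes. If $f\ge M$, only items from marked slots move. If $f<M$, every stack receives fewer than $M$ items. In both cases the arrangements now agree outside the top $a_i$ items of the stacks $i\le n$, where $a_i\le D$ and $\sum_i a_i\le3M$.

Regard the top $D$ items of each stack $i\le n$ as a full stack, adding dummy items at the bottom if there are fewer than $D$. Regard $D$ free slots of stack $n+1$ as the buffer. This is a full system. Since $D\le d$, any plan for it becomes a legal plan for the real stacks when the moves of dummies are skipped.

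Scan the $n$ stacks and group them greedily, so that the $a_i$ sum to at most $D$ in each group. Any two consecutive groups have sum greater than $D$. Hence the number $r$ of groups satisfies $rD\le6M+D\le8M$. In each group choose a leader $i$. With one trade, exchange segments below its top $a_i$ items with the top $a_j$ items of the other members $j$. The arrangements now differ only in the $r$ leaders.

Each bulk move cuts a stack at one place. So the $O(n)$ bulk moves on either side divide the items into $O(n)$ segments, each of which stays contiguous and keeps or reverses its order. Take the given strands, together with one strand for the dummies of each stack, and intersect them with the segments of both sides. This yields $O(n^{t+2})$ strands for the new instance. Take goal positions as keys. Lemma~\ref{l:sort} sorts each leader with $O(D)$ pop-pushes, and Lemma~\ref{l:full} merges the leaders with $O(rD)=O(M)$ more.
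\end{proof}

\subsection{Approximation Algorithms for \lsr and \csr}\label{ss:all}
\begin{proof}[Proof of Theorem~\ref{t:lsr}]
Give each item the key (goal stack, distance from the top in that stack), compared lexicographically. Let $A^i$ be the set of active items of stack $i$. An optimal plan settles all the disjoint sets $A^i$ at once, so $\sum_iT(A^i)\le\opt$. Proposition~\ref{p:one} therefore sorts all of them with $O(\rho\cdot\opt)$ pop-pushes.

Each stack now consists of one strand of inactive items and at most one strand for each goal stack. No new item has become active. Proposition~\ref{p:merge} finishes with $O(M)=O(\opt)$ pop-pushes. The running times add up to $O((nd)^{1+\eps})$.
\end{proof}

\begin{corollary}[Constant-factor algorithm for \csr]\label{c:csr}
For all $n\ge2$ and $d$, every \csr instance can be solved in time $O((nd)^{1+\eps})$ with a number of pop-pushes that is both $O(\opt)$ and $O(nd)$.
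\end{corollary}
\begin{proof}
In stack $i$, keep the longest bottom segment of type $i$. All other items must move. Choose the goal so that the other items of each type are grouped by initial stack and retain their order. There are at most $n^2+n$ strands, so Proposition~\ref{p:merge} applies.
\end{proof}

\subsection{Constant $n$}\label{ss:limit}
The term $\log\log(2d)$ in $\rho$ reflects the powers of $L$ in Sec.~\ref{sec:cover}. The next example shows that Theorem~\ref{t:cover} cannot do without them.

\begin{proposition}[Limit of separable covers]\label{p:limit}
Let $n=2$. For infinitely many $m$ there is a stack $A$ of $m=d$ items, the other stacks being empty, such that $T(A)=O(m\log m/\log\log m)$ and every $h$-separable subset of $A$ has at most $\sqrt{2^hm}$ items.
\end{proposition}
\begin{proof}
For an integer $a\ge1$, let $b=2^a$, $\ell=ab$ and $m=2^\ell$. The items are the leaves of a complete binary tree of depth $\ell$, from left to right. At even levels the left subtree has the smaller keys, and at odd levels the larger ones.

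Let $Z\neq\emptyset$ be $h$-separable. The path to some $x\in Z$ has $k\ge\log|Z|$ nodes both of whose subtrees meet $Z$. Among them are $r\ge\ell-2(\ell-k)$ nodes whose levels alternate in parity. Choose $y_1,\dots,y_r\in Z$ branching off at these nodes, from the top down. Put $W_i=\{y_i,\dots,y_r,x\}$ and $W_{r+1}=\{x\}$. The pairs formed by $y_i$ with $W_{i+1}$ are all increasing or all decreasing, alternately in $i$. In a partition of $W_i$ as in Definition~\ref{d:sep}, all pairs from different parts have the same direction, so $W_{i+1}$ lies within one part. It follows that $r\le h$, and so $\log|Z|\le(\ell+h)/2$.

To sort $A$, view the tree as a $b$-ary tree of depth $b$. A \emph{pass} moves all items from stack 1 to stack 3, some of them via stack 2, and then returns them to stack 1. It takes at most $3m$ pop-pushes, and the new order is the order of arrival at stack 3. The pass handles the root recursively. A leaf is simply moved. An internal node handles its children in their current order, except that it may \emph{park} one child on stack 2 and release it after the others. A parked child becomes the last child, and all its items are reversed.

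We schedule $2b$ passes from the root down, parking every non-root node once. A node of depth $j<b$ is reversed as a whole in $j$ passes and is handled in all others. In $b$ of the latter it parks one child each. Its reversals are already known, so each of these passes sends a child to a known end of the final order. Going through these passes from last to first, choose each time the outermost unassigned child required at that end. This puts the children of every node in the desired order, with at most $6bm=O(m\ell/\log\ell)$ pop-pushes.
\end{proof}

In this example, half of the items are moved at most $h=\Theta(\log m/\log\log m)$ times. Covering them by $(h+1)$-separable sets takes $m^{1/2-o(1)}=L^{\Omega(h)}$ sets.

\section{Application to Container Pre-Marshalling}\label{sec:cpm}
In \cpm, we must also choose the goal. This may require disturbing stacks that are already ordered, to make room for items that leave late.

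\begin{theorem}[Approximation algorithm for \cpm]\label{t:cpm}
Given any \cpm instance with $n+1\ge3$ stacks of capacity $d$ and at most $nd$ items, a plan of length $O(\rho\cdot\opt)$ can be computed in polynomial time.
\end{theorem}

The \emph{base} of a stack is its longest ordered bottom segment in the initial arrangement. The remaining items are \emph{misplaced}, and each of them must move. Let $B$ be their number. For $t\in\{1,\dots,P\}$, let
\begin{itemize}
\item $b(t)$ be the number of misplaced items of priority at least $t$;
\item $e_i(t)$ be the number of base items of stack $i$ of priority less than $t$;
\item $u_i(t)$ be $d$ minus the number of base items of stack $i$ of priority at least $t$.
\end{itemize}
The function $e_i$ is non-decreasing, and $u_i-e_i$ is a nonnegative constant. Call a vector of thresholds $\theta_i\in\{1,\dots,P\}$ \emph{feasible} if
\begin{equation}\label{e:supply}
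\sum_{i:\,\theta_i\ge t}u_i(t)\ge b(t)\qquad\text{for all }t.
\end{equation}
Its \emph{cost} is $e(\theta)=\sum_ie_i(\theta_i)$. Taking all thresholds equal to $P$ is feasible. Similar comparisons of supply and demand underlie the lower bound in \cite{bf}.

\begin{lemma}[Thresholds and goals]\label{l:theta}
Some feasible $\theta$ satisfies $B+e(\theta)\le\opt$. Conversely, let $\theta$ be feasible. Remove the misplaced items and, from each stack $i$, the base items of priority less than $\theta_i$. Then the removed items can be reinserted, in any order of non-increasing priority, so that all stacks are ordered.
\end{lemma}
\begin{proof}
Write $O_t=\{i:\theta_i\ge t\}$. Let $I_t$ consist of the items of priority at least $t$ that are misplaced or belong to the base of a stack in $O_t$. Condition \eqref{e:supply} says that $|I_t|\le d|O_t|$.

Given an optimal plan, let $\theta_i$ be the priority of the highest item of stack $i$ that never moves, or $P$ if there is none. The items counted by $e_i(\theta_i)$ all move, so $B+e(\theta)\le\opt$. A moved item of priority at least $t$ must end in a stack of $O_t$. So all of $I_t$ ends in these stacks, and $\theta$ is feasible.

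For the converse, place each item, of priority $t$ say, on any non-full stack in $O_t$. This keeps the stack ordered. The item and all items currently in the stacks of $O_t$ belong to $I_t$, so a non-full stack exists.
\end{proof}

\begin{lemma}[Choosing thresholds]\label{l:local}
A feasible vector whose cost is at most $18$ times the minimum can be found in polynomial time.
\end{lemma}
\begin{proof}
For each stack $i$, cut $\{1,\dots,P\}$ into intervals, called \emph{pieces}: one on which $e_i=0$, and one for each value of $\lfloor\log e_i\rfloor$. On a piece $J$ of stack $i$, the function $u_J=u_i$ varies by a factor of at most two.

A \emph{selection} $\sigma$ consists of a possibly empty prefix $\sigma_J$ of every piece. A prefix supplies $u_J(t)$ at each of its points $t$. It costs the value of $e_i$ at its last point, or zero if it is empty. The selection is feasible if the total supply at every $t$ is at least $b(t)$.

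A feasible $\theta$ gives a feasible selection by taking, for stack $i$, all points up to $\theta_i$. By a geometric sum, its cost is at most $3e(\theta)$. Conversely, a feasible selection gives a feasible vector of no greater cost: let $\theta_i$ be the last selected point of stack $i$, or $1$ if there is none. It remains to approximate the cheapest selection within a factor of $6$. We follow the local ratio method of \cite{barnoy,cheung}.

The recursive procedure receives nonnegative prefix costs $w$, with empty prefixes free, and a selection $\sigma$ with $w(\sigma)=0$. It is first called with the costs above and the empty selection.
\begin{enumerate}
\item If $\sigma$ is feasible, return it. Otherwise let $t^*$ maximize the deficit, namely $b(t)$ minus the supply of $\sigma$ at $t$. Call this deficit $\Delta$.
\item Let $\hat w$ charge $\min(u_J(t^*),\Delta)$ to each prefix of $J$ that contains $t^*$, for every $J$ with $t^*\notin\sigma_J$, and zero to all other prefixes. Take the largest $\lambda$ for which $w'=w-\lambda\hat w\ge0$.
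\item Some positively charged prefix, of a piece $J_0$ say, has $w'$-cost zero. Extend $\sigma_{J_0}$ to this prefix, and recurse on the extended selection with costs $w'$.
\item In the result, reset the prefix of $J_0$ to its value before step 3 if this preserves feasibility. Return the selection $\tau$ so obtained.
\end{enumerate}
Positive charges exist in step 2 because the full selection is feasible. There are at most $(n+1)P+1$ calls, and each multiplies the common denominator of the costs by at most $d$. The time is therefore polynomial.

By induction, $\tau$ is feasible, contains $\sigma$, and becomes infeasible if any one prefix $\tau_J\ne\sigma_J$ is reset to $\sigma_J$. So every piece $J$ that contributes to $\hat w(\tau)$ has a point $t_J\in\tau_J\setminus\sigma_J$ at which its supply is indispensable.

Among the contributing pieces with $t_J\ge t^*$, choose $J$ with $t_J$ closest to $t^*$. For every other such piece $J'$, the interval $\tau_{J'}\setminus\sigma_{J'}$ contains $t^*$ and $t_{J'}$, and hence $t_J$. Since $J$ is indispensable at $t_J$, the sum of $u_{J'}(t_J)$ over these pieces is less than the deficit of $\sigma$ at $t_J$, which is at most $\Delta$. Thus they are charged at most $2\Delta$ in total, and $J$ is charged at most $\Delta$. The same argument applies to the pieces with $t_J<t^*$, so $\hat w(\tau)\le6\Delta$.

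Every feasible selection $\tau^*$ has $\hat w(\tau^*)\ge\Delta$, because it meets the demand at $t^*$. Step 4 does not increase the $w'$-cost, so induction gives $w'(\tau)\le6w'(\tau^*)$. Since $w=w'+\lambda\hat w$, we conclude that $w(\tau)\le6w(\tau^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cpm}]
Use priorities as keys. An optimal plan settles the misplaced items of every stack. So Proposition~\ref{p:one} sorts all these sets in place with $O(\rho\cdot\opt)$ pop-pushes.

Lemmas~\ref{l:theta} and~\ref{l:local} give a feasible $\theta$ with $B+e(\theta)\le18\,\opt$. Define a goal $Y$ by the reinsertion in Lemma~\ref{l:theta}, taking items of equal priority in order of increasing current height. At most $B+e(\theta)$ items are active for this goal. Classify the items by current stack, by goal stack, and by whether they are misplaced, removed from a base, or kept. These $O(n^2)$ classes are strands, so Proposition~\ref{p:merge} reaches $Y$ with $O(\opt)$ pop-pushes.
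\end{proof}

\section{Conclusion and Discussion}\label{sec:end}
Separable covers determine the cost of an individual stack rearrangement instance up to a factor $O(\rho)$. With at least three stacks and one stack's worth of free space, they give constant-factor algorithms for \lsr and \cpm whenever $d\le2^{n^{O(1)}}$, and an $O(\log\log d)$ factor in general. Several questions remain.

\textbf{A constant factor with three stacks.} We have not obtained a constant ratio for all $n$ and $d$. Proposition~\ref{p:limit} shows that sharpening Theorem~\ref{t:cover} will not give one. In that example, a single pass does useful work at many scales, which our algorithm does not exploit.

\textbf{Small constants.} Our constants are far too large to compete with search methods on small container bays. It would be useful to know the best achievable ratio when $d\le n$.

\textbf{Prescribed color patterns.} Suppose that the goal specifies an arbitrary color for every slot, as in \cite{geft}. An algorithm must then choose a matching between items and slots together with the plan. We do not know whether the ratio $O(\rho)$ can be attained in this setting.

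\end{document}
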